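# Deterministic and randomized evaluation complexity of minimization with many inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of evaluations of individual functions needed to find an approximate KKT point of a smooth nonconvex problem with $m$ inequality constraints and $n$ variables. The initial point is feasible, derivatives up to any fixed order $q$ are available, and no constraint qualification is assumed. For a tolerance $\varepsilon$, let $N\asymp\varepsilon^{-(q+2)/q}$.

The deterministic complexity is of order $mN$ when $n\gtrsim N\log(mN)$. A semifeasible trust-region method with random feasibility tolerances needs only $mN^{q/(q+1)}+nN$ evaluations, up to logarithms. Every randomized method needs order $mN^{q/(q+1)}+N$ when $n\gtrsim\log^2(mN)$. For first-order methods and large $m$, randomization therefore reduces the cost per constraint to its square root.

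We also give the bounds for separate feasibility and optimality tolerances, and under the restoration condition of inexact-restoration methods.

**Key words:** Nonlinear programming, semifeasible methods, trust regions, evaluation complexity, randomization, lower bounds.

## 1 Introduction

We study the cost of solving

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)\le 0,\quad x\in\Omega, \tag{1}$$

where $f,C_1,\dots,C_m$ are smooth and possibly nonconvex, and $\Omega\subset\mathbb R^n$ is closed and convex. We have in mind problems with many more constraints than variables. Accordingly, an *evaluation* is the computation of one of these $m+1$ functions at one point, together with its derivatives up to a fixed order $q\ge1$.

Martínez [11] proposed a "semifeasible" method for such problems, an early member of the inexact-restoration family [12]. It has two devices for saving work. Constraints that hold with a margin larger than a threshold $p$ are left out of the subproblem, and the iterates are not required to be feasible. Put $h(x)=\max_j C_j^+(x)$ and, for a parameter $\eta>0$,

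$$\pi(x)=\{w\in\Omega \mid C_j(x)+\langle\nabla C_j(x),w-x\rangle\le C_j^+(x)\ \text{ whenever } C_j(x)\ge -p\},$$

$$d_{tan}(x)=\mathrm{Proj}_{\pi(x)}\big(x-\eta\nabla f(x)\big)-x .$$

With infeasibility measured in the maximum norm, the stopping test of [11] is

$$h(x)\le\varepsilon_1,\qquad \|d_{tan}(x)\|\le\eta\,\varepsilon_2 . \tag{2}$$

This test later became the approximate gradient projection condition [13].

The theory in [11] is asymptotic and does not say how much the two devices can save. We address that question for arbitrary methods, both for (2) and for the usual unscaled KKT test.

Suppose that the initial point is feasible, that $f$ can decrease by at most $\Delta$, and that the $q$-th derivatives of the constraints are $L$-Lipschitz. Let $\Lambda$ be the constant in the restoration condition of [11], with $\Lambda=\infty$ if that condition is not assumed. Define

$$\rho=\min\Big\{\Lambda,\frac{\Delta}{\varepsilon_1}\Big\},\qquad N=\frac{\Delta}{\varepsilon_2}\Big(\frac{\rho L}{\varepsilon_2}\Big)^{1/q},\qquad P=\frac{\Delta}{\varepsilon_2}\Big(\frac{L}{\varepsilon_1}\Big)^{1/(q+1)} . \tag{3}$$

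Assume also that the $q$-th derivative of $f$ is $\rho L$-Lipschitz, that $P\le N$, and that $P$ exceeds a constant. We prove the following.

(a) A deterministic method needs $O(mN)$ evaluations, and a randomized one needs $\tilde O(mP+nN)$ (Theorems 4.3 and 5.3).

(b) Every randomized method needs order $mP+N$ evaluations if $n\gtrsim\log^2(mN)$ (Theorem 8.1).

(c) Every deterministic method needs order $mN$ evaluations if $n\gtrsim N\log(mN)$ (Theorem 9.1).

For the test (2), the lower bounds require $\eta\varepsilon_2\le(\varepsilon_1/L)^{1/(q+1)}$.

The randomized bounds match up to logarithms in two cases: for every $m$ when $n$ is polylogarithmic, and in every dimension covered by (b) when $m\ge nN/P$. Without a constraint qualification, $P=N^{q/(q+1)}$. For $q=1$ and $\varepsilon_1=\varepsilon_2=\varepsilon$, the upper bounds are as follows, with logarithms omitted.

| | deterministic | randomized |
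|---|---|---|
| no constraint qualification | $m\varepsilon^{-3}$ | $m\varepsilon^{-3/2}+n\varepsilon^{-3}$ |
| restoration condition | $m\varepsilon^{-2}$ | $m\varepsilon^{-3/2}+n\varepsilon^{-2}$ |

In the dimensions covered by (c), no deterministic threshold, active-set or constraint-generation rule can save more than a constant factor in the worst case. A threshold rule does save a power of $\varepsilon$ once each constraint has its own random feasibility tolerance. The resulting cost per constraint, $P$, does not depend on $\Lambda$, so degeneracy does not affect it. Semifeasibility is needed for this gain: for $q=1$, a method that must satisfy (2) at a feasible point needs order $m\varepsilon^{-2}$ evaluations, even if it is randomized (Corollary 8.2).

Earlier complexity results for (1), such as [1], [2], [6] and [10], count iterations or evaluations of the whole vector $C$. In our accounting their bounds are multiplied by $m$. Our deterministic upper bound is of the same kind, and follows the exact penalty analysis of [6].

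The closest work that counts individual functions is that of Carmon, Jambulapati, Jin and Sidford [4], [5]. They minimize a maximum of $m$ smooth *convex* functions with $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations. From them we take the idea of keeping old Taylor models inside a ball where they are accurate. Random selection of constraints in small dimension goes back to Clarkson [7], and the use of exponential shifts to separate near-maximizers is due to Miller, Peng and Xu [14].

Our lower bounds reveal hidden directions one at a time, as in [3]. The deterministic adversary gives information only to functions that were not evaluated, as Woodworth and Srebro [16] do for finite sums. For $q=1$, the term $N$ in (b) corresponds to an unconstrained lower bound that is now known even in fixed dimension [8], [9]. To our knowledge, the dependence on $m$ in (b), in (c) and in the randomized part of (a) is new.

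The assumptions are stated in Section 2. The algorithm is described in Section 3 and analyzed in Sections 4 and 5. Sections 6 and 7 construct difficult problems, which give the lower bounds of Sections 8 and 9. Section 10 contains conclusions.

**Notation**

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norm of multilinear forms, and $a^+=\max\{a,0\}$. We write $\mathcal T_xg$ for the Taylor polynomial of degree $q$ of $g$ at $x$. The constants $c,c_1,c_2,\dots$, and those implied by $O(\cdot)$ and $\gtrsim$, depend only on $q$. The value of $c$ may change from line to line. The symbol $\tilde O$ also hides powers of $\log(mN)$.

## 2 General assumptions on the problem

Fix positive numbers $L,\Delta,\varepsilon_1,\varepsilon_2$ and $\Lambda\in(0,\infty]$, and define $\rho,N,P$ by (3). We consider the problems that satisfy the following conditions.

(i) $\Omega$ is closed and convex, and a point $x^0\in\Omega$ with $C(x^0)\le0$ is given.

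(ii) $f(x)\ge f(x^0)-\Delta$ for all $x\in\Omega$.

(iii) $f$ and $C$ are $q$ times continuously differentiable near $\Omega$. On $\Omega$, the $q$-th derivative of each $C_j$ is $L$-Lipschitz, and that of $f$ is $\rho L$-Lipschitz.

(iv) If $\Lambda<\infty$, then for each $x\in\Omega$ with $h(x)>0$ there exists $w\in\Omega$ such that

$$C_j(x)+\langle\nabla C_j(x),w-x\rangle\le \tfrac12h(x)\ \text{ for all } j,\qquad (\|\nabla f(x)\|+\varepsilon_2)\,\|w-x\|\le\Lambda h(x). \tag{4}$$

Condition (iv) is the restoration condition (15) of [11], in the maximum norm and scaled by the size of $\nabla f$. It is void when $\Lambda=\infty$. In that case the requirement on $f$ in (iii) holds for any fixed Lipschitz constant once $\varepsilon_1$ is small. Equality constraints may be included as pairs of inequalities.

Throughout the paper we suppose that

$$2\le P\le N. \tag{5}$$

If $\rho=\Delta/\varepsilon_1$, then $N^q=P^{q+1}$, and the second inequality follows from the first. If $\rho=\Lambda$, the second inequality says that $\varepsilon_1\ge L(\varepsilon_2/(\Lambda L))^{(q+1)/q}$.

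A method knows $\Omega$, $x^0$ and the parameters above. It learns about $f$ and $C$ only through evaluations, and other computations are not counted.

We call $x\in\Omega$ an *approximate KKT point* if $h(x)\le\varepsilon_1$ and there exists $\lambda\ge0$, with $\lambda_j=0$ whenever $C_j(x)<-\varepsilon_1$, such that

$$\Big\langle\nabla f(x)+\sum_j\lambda_j\nabla C_j(x),\,w-x\Big\rangle\ge-\varepsilon_2\|w-x\|\quad\text{for all } w\in\Omega. \tag{6}$$

At an interior point of $\Omega$, (6) says that the gradient of the Lagrangian has norm at most $\varepsilon_2$.

**Lemma 2.1.** *Suppose that $x\in\Omega$, that $h(x)\le\varepsilon_1$, and that (6) holds for some $\lambda\ge0$ with $\lambda_j=0$ whenever $C_j(x)<0$. Then (2) holds for all $\eta,p>0$.*

*Proof.* Let $d=d_{tan}(x)$. Since $x\in\pi(x)$, the projection inequality gives $\|d\|^2\le-\eta\langle\nabla f(x),d\rangle$. If $\lambda_j>0$, the definition of $\pi(x)$ gives $\langle\nabla C_j(x),d\rangle\le0$. So (6), with $w=x+d$, yields $\|d\|^2\le\eta\varepsilon_2\|d\|$. $\square$

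By (iii), for all $x,y\in\Omega$,

$$|C_j(y)-\mathcal T_xC_j(y)|\le L\|y-x\|^{q+1},\qquad \|\nabla C_j(y)-\nabla\mathcal T_xC_j(y)\|\le L\|y-x\|^{q}. \tag{7}$$

The same inequalities hold for $f$, with $\rho L$ in place of $L$.

## 3 Description of the model algorithm

The algorithm depends on an integer $\ell\ge1$ and on integers $\xi_1,\dots,\xi_m\ge0$, which will be chosen at random in Section 5. Define

$$\sigma=\frac{\varepsilon_1}{128\,\ell},\qquad R=\frac12\Big(\frac{\sigma}{L}\Big)^{1/(q+1)},\qquad \delta=\min\Big\{R,\Big(\frac{\varepsilon_2}{36\rho L}\Big)^{1/q}\Big\}.$$

Constraint $j$ receives the feasibility tolerance

$$\tau_j=\frac{\varepsilon_1}{2}-8\sigma\min\{\xi_j,\ell\}\in\Big[\frac{7\varepsilon_1}{16},\frac{\varepsilon_1}{2}\Big].$$

The merit function, which contains no multiplier estimates, is

$$\Phi(x)=f(x)+8\rho\,v(x),\qquad\text{where}\quad v(x)=\max_j\,(C_j(x)-\tau_j)^+ .$$

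All the constraints are evaluated only at occasional points $\bar x$, called *anchors*.

**Algorithm 3.1.** Start with $k=0$.

**Step 1.** *Anchor.* If $k=0$ or $\|x^k-\bar x\|>R$, set $\bar x=x^k$ and evaluate all the constraints at $\bar x$.

**Step 2.** *Threshold rule.* Compute

$$\bar v=\max_j\,(\mathcal T_{\bar x}C_j(x^k)-\tau_j)^+,\qquad I_k=\{j\mid \mathcal T_{\bar x}C_j(x^k)-\tau_j>\bar v-3\sigma\}.$$

Evaluate $f$ and the constraints $C_j$, $j\in I_k$, at $x^k$.

**Step 3.** *Minimization phase.* Let

$$X_k=\{(y,t,\theta)\mid y\in\Omega,\ t\ge0,\ \|y-x^k\|\le\theta\delta,\ \theta\le1\}.$$

Compute a solution $(y,t,\theta)$ of

$$\begin{aligned}\text{Minimize }\ &\mathcal T_{x^k}f(y)+8\rho t+\tfrac12\varepsilon_2\delta\,\theta\quad\text{over } X_k\\ \text{subject to }\ &\mathcal T_{x^k}C_j(y)-\tau_j\le t,&& j\in I_k,\\ &\mathcal T_{\bar x}C_j(y)-\tau_j+(2-\theta)\sigma\le t,&& j\notin I_k.\end{aligned} \tag{8}$$

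**Step 4.** *Termination criterion.* If $\theta<1$, stop and return $y$. Otherwise set $x^{k+1}=y$, increase $k$ by one and go to Step 1.

**Remarks.**

(i) The variable $\theta$ puts a price on two things: the length of the step, and the approach to constraints for which only old models are available. If the full price is paid, the merit function decreases by a fixed amount. If it is not, the old models carry multipliers so small that the errors in their gradients do not matter. This is why $I_k$ never has to be enlarged during an iteration.

(ii) Problem (8) is convex when $q=1$. For $q\ge2$ a global solution is not needed. The proofs apply to any KKT point of (8) whose objective value is at most $\Phi(x^k)$.

## 4 The model algorithm stops at an approximate KKT point

The results of this section hold for every choice of $\ell$ and $\xi$. After Step 1, any $y\in\Omega$ with $\|y-x^k\|\le\delta$ lies within $2R$ of the anchor. So, by (7),

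$$|C_j(y)-\mathcal T_{\bar x}C_j(y)|\le\sigma,\qquad |C_j(y)-\mathcal T_{x^k}C_j(y)|\le\sigma,\qquad \|\nabla C_j(y)-\nabla\mathcal T_{\bar x}C_j(y)\|\le\frac{\sigma}{2R}. \tag{9}$$

In particular, $|\bar v-v(x^k)|\le\sigma$.

**Lemma 4.1.** *Problem (8) has a solution, and the point computed at Step 3 satisfies*

$$\Phi(y)\le\Phi(x^k)-\tfrac14\varepsilon_2\delta\,\theta. \tag{10}$$

*Proof.* For $j\notin I_k$ we have $\mathcal T_{\bar x}C_j(x^k)-\tau_j\le\bar v-3\sigma\le v(x^k)-2\sigma$. Hence $(x^k,v(x^k),0)$ is feasible for (8), with objective value $\Phi(x^k)$. The level sets of (8) are compact, so a solution exists, and

$$\mathcal T_{x^k}f(y)+8\rho t\le\Phi(x^k)-\tfrac12\varepsilon_2\delta\theta .$$

For $j\notin I_k$, (9) and $\theta\le1$ give $C_j(y)-\tau_j\le t$. For $j\in I_k$, (7) gives $C_j(y)-\tau_j\le t+L\|y-x^k\|^{q+1}$. Therefore

$$\Phi(y)\le\mathcal T_{x^k}f(y)+8\rho t+9\rho L\|y-x^k\|^{q+1}.$$

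The last term is at most $9\rho L\delta^q\cdot\theta\delta\le\varepsilon_2\delta\theta/4$. $\square$

**Lemma 4.2.** *Let $D=4\Delta/\varepsilon_2$. The algorithm stops after at most $1+D/\delta$ iterations and uses at most $1+D/R$ anchors. All the iterates $x^k$ lie within distance $D$ of $x^0$.*

*Proof.* We have $\Phi(x^0)=f(x^0)$, and $\Phi\ge f(x^0)-\Delta$ on $\Omega$. By (10), at most $D/\delta$ iterations have $\theta=1$. Each step has length at most $\delta$, so the path through the iterates has length at most $D$. Consecutive anchors are more than $R$ apart. $\square$

By (3) and (5),

$$D/R=O(\ell^{1/(q+1)}P),\qquad D/\delta=O(\ell^{1/(q+1)}N). \tag{11}$$

**Theorem 4.3.** *Under (i)–(iv) and (5), Algorithm 3.1 returns an approximate KKT point that also satisfies (2) for all $\eta,p>0$. With $\ell=1$ and $\xi=0$, the algorithm is deterministic and makes $O(mN)$ evaluations.*

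*Proof.* The count follows from Lemma 4.2 and (11).

Let $(y,t,\theta)$ be the last solution of (8), so that $\theta<1$. Increasing $t$ is allowed in the convex set $X_k$ and strictly relaxes every constraint of (8). So there are KKT multipliers $\lambda_j\ge0$, which vanish for the inactive constraints of (8). The gradient of the Lagrangian of (8) has the form

$$\Big(g,\ \ 8\rho-\sum_j\lambda_j,\ \ \tfrac12\varepsilon_2\delta-\sigma\sum_{j\notin I_k}\lambda_j\Big),$$

and its inner product with every feasible direction of $X_k$ is nonnegative.

The directions $(0,1,0)$ and $(0,0,1)$ are feasible, and so is $(0,-1,0)$ if $t>0$. Hence

$$\sum_j\lambda_j\le8\rho\ \text{ with equality if } t>0,\qquad \sum_{j\notin I_k}\lambda_j\le\frac{\varepsilon_2\delta}{2\sigma}. \tag{12}$$

For $w\in\Omega$, the direction $(w-y,\,0,\,\|w-y\|/\delta)$ is also feasible. This gives $\langle g,w-y\rangle\ge-\frac12\varepsilon_2\|w-y\|$. By (7), (9) and (12),

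$$\Big\|\nabla f(y)+\sum_j\lambda_j\nabla C_j(y)-g\Big\|\le9\rho L\delta^q+\frac{\varepsilon_2\delta}{2\sigma}\cdot\frac{\sigma}{2R}\le\frac{\varepsilon_2}{2}.$$

So (6) holds at $y$.

By (8) and (9),

$$h(y)\le t+\tfrac{65}{128}\varepsilon_1,\qquad C_j(y)\ge t+\tau_j-3\sigma\ge t+\tfrac{53}{128}\varepsilon_1\ \text{ if }\lambda_j>0. \tag{13}$$

Thus only violated constraints have positive multipliers. In view of Lemma 2.1, it remains to show that $h(y)\le\varepsilon_1$. We consider two cases.

*Case 1:* $\rho=\Delta/\varepsilon_1$. From $\Phi(y)\le f(x^0)$ and (ii) we get $v(y)\le\varepsilon_1/8$. So $h(y)\le 5\varepsilon_1/8$.

*Case 2:* $\rho=\Lambda$. By (13) it suffices to show that $t=0$. Suppose that $t>0$. Then $\sum_j\lambda_j=8\Lambda$, and (13) gives $C_j(y)\ge\frac34h(y)>0$ whenever $\lambda_j>0$. Let $w$ satisfy (4) at $y$. Then $\langle\nabla C_j(y),w-y\rangle\le-h(y)/4$ for these $j$, and (6) yields

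$$0\le(\|\nabla f(y)\|+\varepsilon_2)\|w-y\|-2\Lambda h(y)\le-\Lambda h(y)<0 .$$

This is a contradiction. $\square$

## 5 Few constraints are evaluated at each iteration

Fix $\alpha\in(0,1/2]$ and put $\ell=\lceil\log_2(m/\alpha)\rceil$. Let $\xi_1,\dots,\xi_m$ be independent, with $\Pr(\xi_j=i)=2^{-i-1}$ for $i=0,1,2,\dots$ We also use the untruncated tolerances $\hat\tau_j=\varepsilon_1/2-8\sigma\xi_j$.

The first lemma says that many constraints are unlikely to be close to their tolerances unless one of them exceeds its tolerance.

**Lemma 5.1.** *For $b\in\mathbb R^m$ and $\kappa>0$, let $E(b)$ be the event that $b_j\le\hat\tau_j$ for all $j$, and that $b_j+8\sigma>\hat\tau_j$ for at least $\kappa$ indices $j$. Then $\Pr E(b)\le2^{-\kappa}$.*

*Proof.* Let $Y_j=0$ if $\hat\tau_j<b_j$, let $Y_j=2$ if $b_j\le\hat\tau_j<b_j+8\sigma$, and let $Y_j=1$ otherwise. For every real $a$ we have $\Pr(\xi_j>a-1)\le2\Pr(\xi_j>a)$. Hence

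$$\mathbb E\,Y_j=1+\Pr(\hat\tau_j<b_j+8\sigma)-2\Pr(\hat\tau_j<b_j)\le1 .$$

By independence, $\mathbb E\prod_jY_j\le1$. On $E(b)$ the product is at least $2^\kappa$, and Markov's inequality gives the result. $\square$

The iterates depend on $\xi$, so we need a bound that holds at all points simultaneously. Warren's theorem [15] states that $M\ge s$ polynomials of degree at most $q$ in $s$ real variables take at most $(4eqM/s)^s$ sign patterns without zeros.

It follows that, for any $M\ge1$ such polynomials $p_i$, there are at most $(11qM)^s$ different sets $\{i\mid p_i(x)>0\}$. To see this, choose one point for each set and subtract a small positive constant from all the polynomials. The case $M<s$ is trivial.

**Lemma 5.2.** *There is $\kappa=O(n\log(mN/\alpha))$ such that, with probability at least $1-\alpha$, we have $|I_k|<\kappa$ at every iteration.*

*Proof.* Let $U$ be a maximal $R$-separated subset of $\{x\in\Omega\mid\|x-x^0\|\le D\}$. Then $|U|\le(1+2D/R)^n$, and $U$ does not depend on $\xi$. For $u\in U$ and $(x,t)\in\mathbb R^{n+1}$, define $b^u(x,t)\in\mathbb R^m$ by

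$$b_j^u(x,t)=\mathcal T_uC_j(x)-t .$$

For fixed $u$, call two pairs $(x,t)$ equivalent if they satisfy the same inequalities among

$$b^u_j(x,t)>\varepsilon_1/2-8\sigma i,\qquad 1\le j\le m,\quad 0\le i\le\ell+1 .$$

There are at most $(11qm(\ell+2))^{n+1}$ classes. Fix one representative of each. Let $\kappa$ be the least integer such that

$$(1+2D/R)^n\,(11qm(\ell+2))^{n+1}\,2^{-\kappa}\le\alpha/2 .$$

By (5) and (11), $\kappa$ has the stated order.

The probability that some $\xi_j$ exceeds $\ell$ is at most $m2^{-\ell-1}\le\alpha/2$. So, with probability at least $1-\alpha$, we have $\xi_j\le\ell$ for all $j$, and $E(b^u(x,t))$ fails for every $u$ and every representative. In that case $\hat\tau=\tau$, and the occurrence of $E(b^u(x,t))$ depends only on the class of $(x,t)$. Hence it fails for all $u$, $x$ and $t$.

Given $k$, choose $u\in U$ with $\|u-x^k\|\le R$, and let $b=b^u(x^k,v(x^k)+\sigma)$. By (7),

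$$C_j(x^k)-v(x^k)-2\sigma\le b_j\le C_j(x^k)-v(x^k)\le\tau_j\quad\text{for all } j.$$

If $j\in I_k$, then (9) gives $C_j(x^k)-\tau_j>v(x^k)-5\sigma$, so $b_j>\tau_j-7\sigma$. Since $E(b)$ fails, $|I_k|<\kappa$. $\square$

**Theorem 5.3.** *Assume (i)–(iv) and (5), and choose $\ell$ and $\xi$ as above. Algorithm 3.1 always returns an approximate KKT point that satisfies (2). With probability at least $1-\alpha$, the number of evaluations is*

$$O\Big(\big(mP+nN\log(mN/\alpha)\big)\,\log^{1/(q+1)}(m/\alpha)\Big).$$

*Proof.* Correctness follows from Theorem 4.3. By Lemmas 4.2 and 5.2, with probability at least $1-\alpha$ the algorithm makes at most $m(1+D/R)+\kappa(1+D/\delta)$ evaluations. Now use (11). $\square$

## 6 A family of difficult functions

We construct functions $F_1,\dots,F_m$ that force a method to visit the $T$ leaves of a binary tree in order. Leaving leaf $i$ requires a hidden vector $s_i$, and only the functions with index in a set $J_i$ reveal it. All the nodes of a given height share one block of variables, which keeps the dimension small.

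For $u,s\in\mathbb R^d$ with $\|s\|=1$, define

$$\nu(u)=\sqrt{1+\|u\|^2},\qquad \phi(s,u)=\langle s,u\rangle-\tfrac12\nu(u).$$

If $u$ is fixed and $s$ is uniformly distributed on $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality gives

$$\Pr\big(\phi(s,u)\ge0\big)\le e^{-d/8}. \tag{14}$$

**Lemma 6.1.** *Let $\beta\ge0$. If $\beta\ge3$ or $\phi(s,u)\le-4$, then $\|\nabla\nu(u)-\beta\nabla_u\phi(s,u)\|\ge1/2$.*

*Proof.* Put $\omega=u/\nu(u)$ and $\omega_s=\langle\omega,s\rangle\le1$. The vector in question is $g=(1+\beta/2)\omega-\beta s$, and $\langle g,s\rangle\le\omega_s-\beta/2$. This is at most $-1/2$ if $\beta\ge3$ or $\omega_s\le-1/2$.

In the remaining case, $\omega_s>-1/2$ and $\nu(u)(\omega_s-1/2)\le-4$. So $|\omega_s|<1/2$ and $\nu(u)>4$. Since $\|\omega\|^2=1-\nu(u)^{-2}$, the component of $\omega$ orthogonal to $s$ has squared norm greater than $11/16$. The corresponding component of $g$ is at least as long. $\square$

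Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $a<b\le\infty$, let

$$Z_{a,b}(x)=\int_{-\infty}^x\psi(t-a+1)\,\psi(b+1-t)\,dt,$$

with $\psi(\infty)=1$. This function is nondecreasing, vanishes for $x\le a-1$, has slope $1$ on $[a,b]$, and is at most $b-a+2$. Its derivatives of orders $1,\dots,q+1$ are bounded by $c$.

**The basic family.** Let $K\ge1$, $T=2^K$ and $d=\lceil8\ln(8mT^2)\rceil$. Take the complete binary tree with leaves $1,\dots,T$, numbered from left to right. For $i<T$, *node $i$* is the lowest common ancestor of leaves $i$ and $i+1$. Its height is denoted by $k(i)\in\{1,\dots,K\}$. This numbers each internal node exactly once.

The variable is $u=(u_1,\dots,u_K)$, with $u_k\in\mathbb R^d$. For each $i<T$, choose a unit vector $s_i\in\mathbb R^d$ and a nonempty set $J_i\subset\{1,\dots,m\}$, and put

$$a_i=\phi(s_i,u_{k(i)}).$$

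For each $j$ we attach a function $H_j$ to every vertex of the tree. At leaf $T$ it is zero. At leaf $i<T$ it is

$$H_j=\begin{cases}86-12Z_{-4,1}(a_i)&\text{if } j\in J_i,\\ 0&\text{otherwise.}\end{cases} \tag{15}$$

The first expression takes values in $[2,86]$.

Put $W_k=(3/2)^k$, $S_0=170$ and $S_k=2S_{k-1}+3(W_k+2)$. At node $i$, of height $k$, let $H_j^-$ and $H_j^+$ be the functions of its left and right children, and define

$$H_j=(1-\chi_i)H_j^-+\chi_i\,(H_j^+-S_{k-1})-3Z_{1,W_k+1}(a_i),\qquad \chi_i=\psi\Big(\frac{a_i-1}{W_k}\Big). \tag{16}$$

Finally, let

$$F_j=H_j^{root}-128+\sum_{k=1}^K(\nu(u_k)-1). \tag{17}$$

**The extended family.** Here we require $|J_i|\ge m/2$ for all $i$. For each $i<T$ we append a further block $u_i'\in\mathbb R^d$ to $u$, choose a further unit vector $s_i'$, and put $a_i'=\phi(s_i',u_i')$. Let $e_{ij}=1$ if $j\in J_i$, and $e_{ij}=-1$ otherwise. We add $6e_{ij}Z_{-4,1}(a_i')$ to the leaf function (15), and we add

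$$\sum_{i<T}\big(\nu(u_i')-1+6e_{ij}Z_{1,\infty}(a_i')\big) \tag{18}$$

to (17).

In both families the leaf functions take values in $[-42,128]$. By induction, the functions at height $k$ take values in $[128-S_k,128]$. In particular, in (16),

$$H_j^+-S_{k-1}\le H_j^- . \tag{19}$$

Moreover $S_k\le c\,2^k$, since $\sum_k(W_k+2)2^{-k}<\infty$.

**Lemma 6.2.** *There is $c_1\ge1$ such that, in both families and for all $u$ and $j$,*

$$F_j(0)\le0,\qquad \max_{j'}F_{j'}(u)\ge-c_1T,\qquad \|D^{q+1}F_j(u)\|\le c_1 .$$

*Proof.* The first inequality holds because $H_j^{root}\le128$ and (18) vanishes at $0$. The average of (18) over $j$ is nonnegative, because $|J_i|\ge m/2$. So the average of the $F_j$ is at least $-S_K$, which gives the second inequality.

For the third, note that $\nu$ is the restriction of the Euclidean norm of $\mathbb R^{d+1}$ to a hyperplane. Hence, for $1\le r\le q+1$, the $r$-th derivatives of $\nu$ and $\phi(s,\cdot)$ are bounded by $c\,\nu^{1-r}\le c$, independently of $d$. So the leaf functions and all the terms $Z(a_i)$ and $Z(a_i')$ have derivatives of orders $1,\dots,q+1$ bounded by $c$.

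By the chain rule, the $r$-th derivative of $\chi_i$ is a sum of terms bounded by

$$c\,\big|\psi^{(l)}((a_i-1)/W_k)\big|\;W_k^{-l}\,\nu(u_k)^{l-r},\qquad 1\le l\le r .$$

All the derivatives of $\psi$ are bounded and vanish on $(-\infty,0]$, so $|\psi^{(l)}(x)|\le c\,(x^+)^{r-l}$. Since $a_i\le\nu(u_k)$, it follows that $\|D^r\chi_i\|\le cW_k^{-r}$.

Fix a unit direction $w$, and let $w_k$ be its component in the block $u_k$. Let $M_{k,r}$ be the supremum of the absolute value of the $r$-th derivative along $w$, over all points and all the functions at height $k$. Then $M_{0,r}\le c$. Leibniz's rule applied to (16) gives

$$M_{k,r}\le M_{k-1,r}+c\|w_k\|^r+c\sum_{l=1}^{r-1}W_k^{-l}M_{k-1,r-l}+c\,W_k^{-r}2^k .$$

For $r=1$ this yields $M_{k,1}\le c(4/3)^k$.

Let $r\ge2$, and suppose that $M_{k,r'}\le c(4/3)^k$ for all $r'<r$. Then the last two terms are at most $c(8/9)^k$. Also $\sum_k\|w_k\|^r\le1$. Hence $M_{k,r}\le c$ for all $k$. By induction this holds for $r=q+1$.

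The remaining terms in (17) and (18) are functions of separate blocks, so their $(q+1)$-th derivatives along $w$ add up to at most $c$. Polarization now bounds the symmetric form $D^{q+1}F_j$. $\square$

For a probability vector $\mu\in\mathbb R^m$, write $F_\mu=\sum_j\mu_jF_j$ and $\mu(J)=\sum_{j\in J}\mu_j$.

**Lemma 6.3.** *Suppose that $\|\nabla F_\mu(u)\|<1/2$ and that one of the following holds:*

*(a) the family is basic and $J_i=\{1,\dots,m\}$ for all $i$;*

*(b) the family is basic and $\max_jF_j(u)-F_\mu(u)\le1$;*

*(c) the family is extended.*

*Then $a_{T-1}>0$ at $u$.*

*Proof.* The averages $H_\mu=\sum_j\mu_jH_j$ satisfy (16) and (19). Starting from the root, turn left at node $i$ if $a_i<1$, and turn right if $a_i>W_{k(i)}+1$. In both cases $\chi_i$ is constant near $u$.

We first show that this walk reaches a leaf. Suppose that it arrives at node $i$, of height $k$, and that $a_i\in[1,W_k+1]$. Near $u$, the function $F_\mu$ depends on $u_k$ only through $\nu(u_k)$ and the function $H_\mu$ of this node. The latter depends on $u_k$ only through $a_i$, because the other quantities $a_l$ that occur in it belong to descendants or ancestors of node $i$.

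The quantity $a_i$ occurs in $\chi_i$, in the function of leaf $i$, and in the last term of (16). By (19) and (15), the first two occurrences contribute nonpositive derivatives. The third contributes $-3$. So the gradient of $F_\mu$ with respect to $u_k$ has the form in Lemma 6.1 with $\beta\ge3$, which is impossible.

Hence the walk ends at a leaf $i$. Suppose that $i<T$. The walk turned left at node $i$, so $a_i<1$. Near $u$, the function of leaf $i$ enters $F_j$ with weight one, and the other leaves have weight zero. The gradient of $F_\mu$ with respect to $u_{k(i)}$ has the form in Lemma 6.1, with

$$\beta\ge12\,\mu(J_i)\,Z_{-4,1}'(a_i)\ge0 .$$

If $\mu(J_i)\ge1/4$, then either $a_i\le-4$ or $\beta\ge3$, which is again impossible. So $\mu(J_i)<1/4$.

This contradicts (a). In the basic family it gives $\max_jF_j(u)-F_\mu(u)\ge2(1-\mu(J_i))>1$, which contradicts (b). In the extended family, the gradient of $F_\mu$ with respect to $u_i'$ has the form in Lemma 6.1, with

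$$\beta=6\,(1-2\mu(J_i))\,\big(Z'_{-4,1}(a_i')+Z'_{1,\infty}(a_i')\big).$$

This is nonnegative, and it is at least $3$ if $a_i'\ge-4$. So (c) is contradicted as well.

Therefore the walk ends at leaf $T$, and it turned right at node $T-1$. $\square$

For $1\le i<T$, define the *truncated function* $F_j^{[i]}$ as follows. At every node $l\ge i$, replace (16) by $H_j=H_j^-$. In the extended family, also delete the terms $6e_{lj}Z_{1,\infty}(a_l')$ with $l>i$ from (18).

**Lemma 6.4.** *The function $F_j^{[i]}$ is determined by the following data: the vectors $s_l$ with $l<i$; the vectors $s_l'$ with $l\le i$; whether $j\in J_l$, for each $l\le i$; and the vector $s_i$, but only if $j\in J_i$.*

*Moreover, $F_j=F_j^{[i]}$ near any point at which $a_l<0$ for all $l\ge i$ and $a_l'<0$ for all $l>i$. In the basic family the primed data are omitted.*

*Proof.* Each leaf $l>i$ lies in the right subtree of node $l-1\ge i$, so it does not enter $F_j^{[i]}$. The first claim now follows from (15)–(18). For the second, the factors $\chi_l$ and the $Z$ terms that were removed vanish near such a point. $\square$

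## 7 A family of difficult problems

To treat both stopping tests together, call a point of $\Omega$ *acceptable* if it is an approximate KKT point, or if it satisfies (2) for some $p>0$ and some $\eta>0$ such that

$$\eta\,\varepsilon_2\le(\varepsilon_1/L)^{1/(q+1)}. \tag{20}$$

Given either family, put

$$r=\frac{\Delta}{32c_1\varepsilon_2T},\qquad\gamma=\frac{8c_1\varepsilon_2}{Lr^q}.$$

Write $x=(ru,z)$ with $z\in\mathbb R$, and define

$$f(x)=2\varepsilon_2z,\qquad C_j(x)=\frac{8\varepsilon_2r\,F_j(u)-f(x)}{\gamma},\qquad \Omega=\{x\mid f(x)\ge-\Delta\},\qquad x^0=0. \tag{21}$$

Variables on which nothing depends may be added to reach any larger dimension. The function $f$ and the set $\Omega$ carry no information about the hidden data.

**Lemma 7.1.** *Let $c_2=1/(512c_1^2)$, and suppose that $P>8$ and $T\le c_2N$. Then problem (21) satisfies (i)–(iv). If $x=(ru,z)$ is acceptable, there is a probability vector $\mu$ with $\|\nabla F_\mu(u)\|\le1/4$. If also $T\le c_2P$, this $\mu$ satisfies $\max_jF_j(u)-F_\mu(u)\le1$.*

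*Proof.* The inequality $T\le c_2N$ gives $r\ge16c_1(\varepsilon_2/(\rho L))^{1/q}$, and hence $\gamma\le\rho/2$.

Conditions (i)–(iii) follow from (21) and Lemma 6.2, since $8\varepsilon_2r/\gamma=Lr^{q+1}/c_1$. Increasing $z$ by $\gamma h(x)/(4\varepsilon_2)$ lowers every $C_j$ by $h(x)/2$. Since $\|\nabla f\|=2\varepsilon_2$ and $\gamma\le\Lambda$, this proves (iv).

Let $x$ be acceptable. From $h(x)\le\varepsilon_1$ and Lemma 6.2,

$$f(x)\ge-8\varepsilon_2rc_1T-\gamma\varepsilon_1\ge-\tfrac34\Delta .$$

So $x$ is interior to $\Omega$. If $x$ is an approximate KKT point, its multipliers satisfy

$$\Big\|\nabla f(x)+\sum_j\lambda_j\nabla C_j(x)\Big\|\le\varepsilon_2 . \tag{22}$$

Suppose instead that $x$ satisfies (2) and (20), and write $d_{tan}=d_{tan}(x)$. Then

$$|\langle\nabla f(x),d_{tan}\rangle|\le2\eta\varepsilon_2^2\le2\Delta/P<\Delta/4,$$

so $x+d_{tan}$ is also interior to $\Omega$. The optimality conditions for projection on the polyhedron $\pi(x)$ give $\lambda\ge0$ such that

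$$\nabla f(x)+\sum_j\lambda_j\nabla C_j(x)=-d_{tan}/\eta,$$

with $\langle\nabla C_j(x),d_{tan}\rangle\ge-C_j(x)$ whenever $\lambda_j>0$. Thus (22) holds again. Taking the inner product with $d_{tan}$ gives

$$-\sum_j\lambda_jC_j(x)\le2\eta\varepsilon_2^2 . \tag{23}$$

In both cases, the $z$-component of (22) shows that $\sum_j\lambda_j\ge\gamma/2$. Put $\mu=\lambda/\sum_j\lambda_j$. The other components of (22) give $4\varepsilon_2\|\nabla F_\mu(u)\|\le\varepsilon_2$.

Finally, $T\le c_2P$ gives $r\ge16c_1(\varepsilon_1/L)^{1/(q+1)}$. The gap $\max_jC_j(x)-\sum_j\mu_jC_j(x)$ is at most $2\varepsilon_1$ in the first case. By (23), it is at most $\varepsilon_1+4\eta\varepsilon_2^2/\gamma$ in the second. Multiply by $\gamma/(8\varepsilon_2r)=c_1/(Lr^{q+1})$. This bounds $\max_jF_j(u)-F_\mu(u)$ by $1/8$ in the first case, and by $1/16+\eta\varepsilon_2/(2r)\le1$ in the second. $\square$

## 8 Randomized methods need $mP+N$ evaluations

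**Theorem 8.1.** *There is $c_3>0$ with the following property. Assume that $c_3\le P\le N$ and $n\ge c_3\log^2(mN)$. Suppose that a randomized method makes at most $Q$ evaluations and returns an acceptable point with probability at least $1/2$, on every problem with $n$ variables and $m$ constraints that satisfies (i)–(iv). Then*

$$Q\ge(mP+N)/c_3 .$$

*Proof.* We use problem (21) with the basic family. It has $Kd+1=O(\log^2(mN))$ variables. We choose the hidden data at random and bound the probability of success for each fixed value of the method's random bits. So the method may be regarded as deterministic.

Let $T$ be the largest power of two not exceeding $c_2P$. Let $s_i$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $J_i=\{j_i\}$ with $j_i$ uniform on $\{1,\dots,m\}$. All these choices are independent. Suppose that $Q\le m(T-1)/16$.

Consider a simulated run, divided into stages and starting in stage $1$. In stage $i$, an evaluation of $C_j$ is answered with $F_j^{[i]}$ in place of $F_j$. If $j\in J_i$, the run then passes to stage $i+1$. The simulation is abandoned if it reaches stage $T$.

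Call the run *exceptional* if some evaluation point or the returned point, produced in a stage $i<T$, has $a_l\ge0$ for some $l\ge i$. By Lemma 6.4, the points produced in stages $1,\dots,l$ do not depend on $s_l$. So, by (14), the run is exceptional with probability at most

$$(Q+1)\,Te^{-d/8}\le mT^2e^{-d/8}\le1/8 .$$

Suppose that the run is not exceptional and does not reach stage $T$. By Lemma 6.4, it coincides with the true run. The returned point has $a_{T-1}<0$, so it is not acceptable, by Lemmas 7.1 and 6.3(b).

It remains to bound the probability of reaching stage $T$. Call a stage *short* if it is completed with at most $m/8$ evaluations. The simulated answers do not depend on $j_i$ until $C_{j_i}$ is evaluated in stage $i$. So each stage is short with probability at most $1/8$. To reach stage $T$, at least $(T-1)/2$ stages must be short. By Markov's inequality, this has probability at most $1/4$.

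The method therefore succeeds with probability at most $3/8$, a contradiction. Hence $Q>m(T-1)/16$, which is of order $mP$.

Now let $T$ be the largest power of two not exceeding $c_2N$, and take $J_i=\{1,\dots,m\}$ for all $i$. If $Q<T-1$, the simulation cannot reach stage $T$. By Lemmas 7.1 and 6.3(a), the method succeeds only if the run is exceptional, which has probability at most $1/8$. Hence $Q\ge T-1$, which is of order $N$. The two bounds give the result. $\square$

The theorem also gives the cost of staying close to the feasible set.

**Corollary 8.2.** *Let $q=1$, and fix $L,\Delta,\eta,A>0$ and $\Lambda<\infty$. There is $B>0$, depending only on these numbers, such that the following holds for all small $\varepsilon_2=\varepsilon$ and all $n\ge B\log^2(m/\varepsilon)$. Suppose that a randomized method returns, with probability at least $1/2$, a point with*

$$h(x)\le A\varepsilon^2,\qquad\|d_{tan}(x)\|\le\eta\varepsilon$$

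*on every problem satisfying (i)–(iv) with $\rho=\Lambda$. Then it needs at least $m\varepsilon^{-2}/B$ evaluations in the worst case.*

*Proof.* Apply Theorem 8.1 with $\varepsilon_1=\varepsilon^2\max\{A,\,L\eta^2,\,1/(\Lambda^2L)\}$. For small $\varepsilon$ we have $\rho=\Lambda$, conditions (5) and (20) hold, and $P$ is a constant multiple of $\varepsilon^{-2}$. $\square$

On the same problems, Algorithm 3.1 satisfies (2) with $\varepsilon_1=\varepsilon_2=\varepsilon$ after $\tilde O(m\varepsilon^{-3/2}+n\varepsilon^{-2})$ evaluations. This comparison concerns the test (2), in which every violated constraint counts as active.

## 9 Deterministic methods need $mN$ evaluations

The extended family keeps the functions that do not reveal $s_i$ away from stationarity, however close their values are to the maximum. So $T$ can be of order $N$ instead of $P$. Half of the functions now reveal $s_i$, and a random choice would find one quickly. A deterministic method can be made to miss them all.

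**Theorem 9.1.** *There is $c_4>0$ with the following property. Assume that $c_4\le P\le N$ and $n\ge c_4N\log(mN)$. Suppose that a deterministic method returns an acceptable point on every problem with $n$ variables and $m$ constraints that satisfies (i)–(iv). Then it makes at least $mN/c_4$ evaluations on one of these problems.*

*Proof.* For $m=1$ this follows from Theorem 8.1. Let $m\ge2$ and $m'=\lfloor m/2\rfloor$, and let $T$ be the largest power of two not exceeding $c_2N$. We use problem (21) with the extended family, which has $(K+T-1)d+1=O(N\log(mN))$ variables. We choose its data while the method runs.

By (14), for any $mT$ points of $\mathbb R^d$ there is a unit vector $s$ such that $\phi(s,\cdot)<0$ at all of them.

Divide the constraint evaluations into consecutive stages of $m'$ evaluations each. Stage $i$ proceeds as follows.

1. At its beginning, choose $s_i'$ so that $a_i'<0$ at all previous evaluation points.
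2. Answer each evaluation of $C_j$ with $F_j^{[i]}$, computed under the assumption that $j\notin J_i$. By Lemma 6.4, this uses only data that are already fixed.
3. At its end, let $J_i$ be the set of indices not evaluated during the stage, so that $|J_i|\ge m/2$. Choose $s_i$ so that $a_i<0$ at all evaluation points so far.

Suppose that the method stops after fewer than $m'(T-1)$ constraint evaluations. Then $s_{T-1}$ has not yet been chosen. Define the remaining sets $J_l$ by the same rule. Choose all the remaining vectors so that the corresponding $a_l$ and $a_l'$ are negative at every evaluation point and at the returned point.

An evaluation of $C_j$ made in stage $i$ has $j\notin J_i$. Its point satisfies $a_l<0$ for $l\ge i$ and $a_l'<0$ for $l>i$. By Lemma 6.4, every answer was correct for the resulting problem.

The returned point has $a_{T-1}<0$, so it is not acceptable, by Lemmas 7.1 and 6.3(c). This contradiction shows that the method completes all $T-1$ stages. On the problem defined by these stages it makes at least $m'(T-1)$ evaluations, which is of order $mN$. $\square$

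When $n$ is a sufficiently large constant multiple of $N\log(mN)$ and $m\ge N^2$, Theorems 5.3 and 9.1 apply to the same class of problems. On that class the deterministic complexity is of order $mN$, and the randomized complexity is $mP$ up to logarithms.

## 10 Conclusions

For the problems of Section 2, the cost of each additional constraint is of order $N$ for deterministic methods and $P$, up to logarithms, for randomized ones, in the dimensions stated above. Without a constraint qualification, $P=N^{q/(q+1)}$. The randomized bound is attained by combining the two devices of [11], a threshold rule and slightly infeasible iterates, with random tolerances and stored Taylor models.

The results concern evaluations only. Algorithm 3.1 still handles $m$ stored polynomials at each iteration, its subproblems are nonconvex for $q\ge2$, and it uses known values of $L$ and $\rho$.

Two gaps remain. The upper bound has a term $nN$ where the lower bound has $N$, so the randomized complexity is not determined when $n$ is large and $m<nN/P$. Also, the deterministic lower bound uses order $N\log(mN)$ variables, and we do not know whether randomization is necessary when $n$ is fixed.
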